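# The Value of Learning Over Competing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two networks play a zero-sum game whose payoff they must learn from private streaming data. Existing analyses prescribe an algorithm to both teams and show that it approaches the Nash equilibrium. We allow each team to use any policy, including one that hides its data or misleads its rival, and determine which team wins and by how much. For smooth strongly convex–concave risks and regular parametric data, the cumulative net loss under optimal play is $\frac{\bar\gamma}{2}\log T+o(\log T)$. The constant $\bar\gamma$ is given by an explicit game over Fisher information matrices and has a closed form for identically distributed data. One cross-team link in each direction yields the same constant as full connectivity. We also find the optimal constant against an opponent that knows the game. Finally, in a drifting quadratic model, constant step-size diffusion with a modified inference step is optimal to leading order.

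## I. Introduction

Diffusion strategies allow cooperating agents to learn about as well as a fusion center [1], [2]. Vlaski and Sayed [3] and Zhao, Cai, and Sayed [4] carried these strategies over to two competing teams with $K_1$ and $K_2$ agents. The zero-sum form of their problem is

$$\min_{x\in\mathbb R^{M_1}}\ \max_{y\in\mathbb R^{M_2}}\ J(x,y;\theta). \tag{1}$$

Typically $J=\mathbb E\,Q(x,y;\xi)$, and $\theta$ indexes the unknown distribution of the data $\xi$. The ATC-ITC algorithm of [4] predicts the opponent from local data and combines that prediction with cross-team observations. If both teams run it with step size $\mu$, their mean-square distance from equilibrium becomes $O(\mu)$.

A rival, however, need not run the prescribed algorithm. A team that acts on its data reveals them, and a team that learns from its rival can be deceived. The choice of learning policy is therefore itself a zero-sum game. Its payoff is Team 1's net loss

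$$\mathcal L_T\triangleq\mathbb E\sum_{i=1}^T\big[J(x_i,y_i;\theta)-J^\star(\theta)\big], \tag{2}$$

where $J^\star(\theta)$ is the value of (1).

This paper solves that game to leading order. Suppose, for instance, that all agents sample one unknown distribution on a finite set. Let $H$ be the Hessian and $R$ the gradient-noise covariance at the saddle point. Under optimal play,

$$\mathcal L_T=\frac{\log T}{2}\,\mathbb E\left[\frac{\operatorname{Tr}_+(H^{-1}R)}{K_1}-\frac{\operatorname{Tr}_-(H^{-1}R)}{K_2}\right]+o(\log T). \tag{3}$$

Here $\operatorname{Tr}_+$ and $\operatorname{Tr}_-$ sum the magnitudes of the positive and negative eigenvalues, and the expectation is over a prior on $\theta$. With no opponent, (3) reduces to the sum over $i$ of the classical excess risk $\operatorname{Tr}(H^{-1}R)/(2K_1i)$.

### A. Related works

Work related to [3], [4] has treated stability and performance [5], several teams [6], and the bias caused by inference [7]. Like the literature on multicluster games [8], it assumes that all teams follow the proposed recursion.

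The loss (2) against an arbitrary, fully informed opponent is known as Nash regret. For matrix games, logarithmic or polylogarithmic bounds appear in [9]–[11]. As in [9], we freeze an estimate over geometrically growing batches and correct it using the opponent's moves. Those works bound the order of growth for one learner. We obtain exact constants in the strongly convex–concave setting, including when both sides are learning.

Our problem is also a repeated game with incomplete information. Aumann and Maschler [12] and Mertens and Zamir [13] characterized the term linear in $T$, which vanishes for (2). Their theory pairs partial revelation with Blackwell approachability [14], and our policies follow that pattern. Error terms [15] and gradually arriving information [16] have been studied when one player is better informed. Here, neither team's information contains the other's.

The eigenvalue formula (14) below is familiar from Gaussian persuasion [17], and competing senders are studied in [18], [19]. Concealment by added noise appears in [20]. Our proofs use the analysis of delayed online gradient descent [21], the van Trees argument [22], and the continuity of estimation error under Gaussian smoothing [23]. To our knowledge, the value formulas below are new.

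### B. Contributions

1. We determine the value of the learning game for nonlinear risks and heterogeneous, non-Gaussian data (Theorem 1). The policies that approach it need neither the prior nor the horizon.
2. We determine the local minimax constant against an opponent that knows $\theta$ (Theorem 2).
3. For a drifting quadratic model, we show that diffusion with a new inference step attains the value to leading order. Team size then enters through $1/\sqrt{K_t}$ (Theorem 3).

**Notation.**

| Symbol | Meaning |
|---|---|
| $z=\operatorname{col}\{x,y\}$ | Joint strategy in $\mathbb R^M$, $M=M_1+M_2$ |
| $[u]_y$ | The $y$-block of $u$ |
| $\Vert u\Vert_P^2$ | $u^\top Pu$ |
| $[P,P']$ | Symmetric matrices $X$ with $P\preceq X\preceq P'$ |
| $\mathbb E_\theta$, $\mathbb E$ | Expectation given $\theta$; expectation including the prior |
| $C$ | A constant that may change between lines |

## II. Network Model and Algorithms

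### A. Network Model

The parameter $\theta$ is drawn once from a density $\pi$ on a bounded open convex set $\Theta\subset\mathbb R^d$. At iteration $i$, agent $k$ receives a sample $\xi_{k,i}$. Given $\theta$, samples are independent across agents and i.i.d. over time. Both teams know the model, but neither observes $\theta$ or the payments $J(x_i,y_i;\theta)$.

Teammates may exchange arbitrary messages over their within-team subgraph. Each team acts through a representative, as in [8] and the Cournot example of [4]. A cross-team link lets an agent observe the strategy that the other team actually plays. Let $\tau$ be an integer such that anything an agent learns at iteration $i$ can be relayed to its representative before iteration $i+\tau+1$.

A *policy* is any randomized rule compatible with this information flow. Our guarantees hold against a larger class of *opponents*. An opponent may pool its samples instantly and see the team's current move before choosing its own. It also knows $T$, $\pi$, and the team's policy, but not the team's samples or random seed.

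**Definition 1 (Value).** Team 1 *guarantees* $c$ if, for every $\alpha>0$, it has a policy for which

$$\limsup_{T\to\infty}\ \sup_{\text{opponents}}\ \mathcal L_T/\log T\le c+\alpha .$$

Team 2 guarantees $c$ if, for every $\alpha>0$, it has a policy for which $\liminf_T\inf_{\text{opponents}}\mathcal L_T/\log T\ge c-\alpha$. A number guaranteed by both teams is the *value*.

Let $z^\star(\theta)$ be the saddle point of (1), and define

$$H\triangleq\nabla_z^2J(z^\star(\theta);\theta),\qquad D\triangleq\partial z^\star/\partial\theta,\qquad S\triangleq D^\top HD. \tag{4}$$

Let $\mathcal I_t(\theta)$ be the Fisher information in one round of Team $t$'s samples. It is the sum of the Fisher informations of the team's agents.

### B. Algorithm Development

We describe Team 1. For Team 2, exchange the roles of the teams and replace $J$ by $-J$.

**Inference.** Suppose that the team holds an estimate $\hat z=\operatorname{col}\{\hat x,\hat y\}$ of the saddle point. It tracks the opponent's deviation from $\hat y$ with a vector $w_i$ and responds linearly:

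$$x_i=\hat x+Gw_i,\qquad r_i\triangleq y_i-\hat y-w_i, \tag{5}$$

$$w_{i+\tau+1}=\Pi_\varrho\big(w_{i+\tau}+\mu\Gamma^\top r_i\big),\qquad \mu\triangleq\frac{\nu}{(4\tau+2)\|\Gamma\|^2}. \tag{6}$$

Here $\Pi_\varrho$ projects onto the centered ball of radius $\varrho$, the first $\tau+1$ vectors $w_i$ are zero, and $\nu$ is the modulus of strong convexity–concavity. We will show that this rule effectively confines the opponent to the affine space $\{\hat z+Ew\}$, where $E\triangleq\operatorname{col}\{G,I\}$. The matrices come from the following lemma, proved in Appendix A.

**Lemma 1 (Splitting the Hessian).** *Let $H$ be symmetric with $H_{xx}\succeq\nu I$, $H_{yy}\preceq-\nu I$, and $\|H\|\le L$. Let $\Sigma\succ0$. There are matrices $G$ and $H^\pm\succeq0$, continuous in $(H,\Sigma)$, such that*

$$H=H^+-H^-,\qquad H^+E=0,\qquad \operatorname{Tr}(H^\pm\Sigma)=\operatorname{Tr}_\pm(H\Sigma). \tag{7}$$

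*Moreover, $H^++H^-\succ0$ and $\|G\|\le3L/\nu$. The matrix $\Gamma\triangleq-(H_{yx}G+H_{yy})$ is invertible, with $\|\Gamma^{-1}\|\le2/\nu$.*

**Masking.** Playing (5) exposes information about $\hat z$. The team therefore perturbs its estimate of $\theta$ with Gaussian noise of normalized covariance $V$. For a pair $(\theta,V)$ and a constant $\delta>0$, put

$$P_0\triangleq\mathcal I_1^{-1}+V,\quad P_1\triangleq(P_0^{-1}+\mathcal I_2)^{-1},\quad \Sigma\triangleq D(P_0-P_1)D^\top+\delta I. \tag{8}$$

Thus $P_0$ describes the error of the masked estimate, and $P_1$ describes the error of an opponent that combines it with its own data.

A *mask* is a Borel map $V(\cdot)$ from $\bar\Theta$ to a finite set of positive definite matrices that is locally constant at almost every point. We call $\theta\in\Theta$ *regular* if the mask is constant near $\theta$.

> **Algorithm 1: Estimate, Mask, and Infer (EMI)**
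>
> **Initialize:** a mask $V(\cdot)$, constants $\delta,\rho>0$ and $\varepsilon\in(0,1)$, a point $\tilde\theta_0\in\bar\Theta$, and $n_0=0$.
>
> **For** $j=0,1,\dots$:
>
> 1. Set $m_j=\lceil\varepsilon n_j\rceil+1$, $b_j=m_j+\tau$, and $n_{j+1}=n_j+b_j$. Batch $j$ consists of the iterations $n_j<i\le n_{j+1}$.
> 2. Set $V_j=V(\tilde\theta_j)$ and $\hat z_j=z^\star(\tilde\theta_j)$. Obtain $G_j,E_j,\Gamma_j$ from Lemma 1, with $H$ and (8) evaluated at $(\tilde\theta_j,V_j)$.
> 3. *Infer.* During the batch, run (5)–(6) afresh with radius $\varrho_j=\rho/\sqrt{n_j}$, where $\varrho_0=0$.
> 4. *Estimate.* Compute an efficient estimate $\hat\theta_j$ from the first $m_j$ rounds of team samples in the batch.
> 5. *Mask.* Draw an independent $\zeta_j\sim\mathcal N(0,I)$ and set
>
> $$U_j=\hat\theta_j+(V_j/m_j)^{1/2}\zeta_j,\qquad \tilde\theta_{j+1}=\operatorname{Proj}_{\bar\Theta}\frac{\sum_{l\le j}m_lU_l}{\sum_{l\le j}m_l}. \tag{9}$$

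**Drifting environments.** We also consider a model in which the saddle point moves:

$$J(z;\theta)=J^\star(\theta)+\tfrac12(z-\theta)^\top H(z-\theta),\quad \theta_i=\theta_{i-1}+\sqrt q\,\omega_i,\quad \xi_{k,i}=\theta_i+v_{k,i}. \tag{10}$$

Here $\theta_0=0$, the pair $(H,\Sigma)$ is fixed and as in Lemma 1, and all $\omega_i,v_{k,i}$ are independent $\mathcal N(0,\Sigma)$. The $i$-th term of (2) is evaluated at $\theta_i$. This model needs no batches, projections, or added noise.

> **Algorithm 2: Adapt-then-Combine and Infer (ATC-I)**
>
> **Initialize:** $\eta=\sqrt{qK_1}$, $\hat z_{k,0}=0$, and $w_1=\dots=w_{\tau+1}=0$. Take $G,\Gamma$ from Lemma 1, $\mu$ from (6), and a within-team combination matrix $A^{(1)}=[a_{\ell k}]$.
>
> **For** $i=1,2,\dots$:
>
> 1. The representative, agent 1, sets $\operatorname{col}\{\hat x_i,\hat y_i\}=\hat z_{1,i-1}$ and uses
>
> $$x_i=\hat x_i+G(w_i-\hat y_i),\qquad w_{i+\tau+1}=w_{i+\tau}+\mu\Gamma^\top(y_i-w_i). \tag{11}$$
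>
> 2. Each agent updates $\hat z_{k,i}=\sum_\ell a_{\ell k}\big[\hat z_{\ell,i-1}+\eta(\xi_{\ell,i}-\hat z_{\ell,i-1})\big]$.

## III. Performance Analysis

### A. Assumptions

**Assumption 1 (Connectivity).** Each within-team subgraph is strongly connected, and at least one agent of each team observes the other team's play.

This corresponds to the weak cross-team subgraph of [4], and it makes $\tau$ finite.

**Assumption 2 (Risk).** For $\theta$ in a neighborhood of $\bar\Theta$, the gradient $\nabla_zJ$ is continuously differentiable in $(z,\theta)$. Moreover, $\nabla^2_{xx}J\succeq\nu I$, $\nabla^2_{yy}J\preceq-\nu I$, and $\|\nabla_z^2J\|\le L$.

By the implicit function theorem, $z^\star(\cdot)$ is then continuously differentiable, and hence Lipschitz on $\bar\Theta$.

**Assumption 3 (Regular data).** One round of Team $t$'s samples has a density that is positive and continuously differentiable in $\theta$. Its score has mean zero and covariance $\mathcal I_t(\theta)$, which is continuous and positive definite on $\bar\Theta$. There are estimators $\hat\theta^{(n)}$ based on $n$ rounds such that $\sup_{n,\theta}n\mathbb E_\theta\|\hat\theta^{(n)}-\theta\|^2<\infty$ and, for each $\theta\in\Theta$,

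$$\mathbb E_\theta\big\|\sqrt n(\hat\theta^{(n)}-\theta)-\mathcal I_t^{-1}s^{(n)}\big\|^2\to0, \tag{12}$$

where $s^{(n)}$ is the sum of the $n$ scores divided by $\sqrt n$.

Condition (12) is asymptotic efficiency in mean square. Its left side is zero for empirical frequencies on a finite set and for precision-weighted Gaussian means.

### B. Main Results

The constant comes from a static game in which Team $t$ chooses a part $\Lambda_t$ of its Fisher information to disclose:

$$\gamma(\theta)\triangleq\inf_{0\prec\Lambda_1\prec\mathcal I_1}\ \sup_{0\prec\Lambda_2\prec\mathcal I_2}\operatorname{Tr}\big(S(\Lambda_1+\Lambda_2)^{-1}\big). \tag{13}$$

Since $S$ is generally indefinite, this payoff need not be convex–concave.

**Lemma 2 (Disclosure game).** *Under Assumptions 2 and 3, $\gamma$ is finite and continuous on $\bar\Theta$, and the infimum and supremum in (13) can be exchanged. With $P_0,P_1$ from (8),*

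$$\gamma(\theta)=\inf_{V\succ0}g(\theta,V),\qquad g(\theta,V)\triangleq\operatorname{Tr}(SP_1)+\operatorname{Tr}_+\big(S(P_0-P_1)\big). \tag{14}$$

*If $\mathcal I_t=K_t\mathcal I$ for $t=1,2$, then*

$$\gamma=\operatorname{Tr}_+(S\mathcal I^{-1})/K_1-\operatorname{Tr}_-(S\mathcal I^{-1})/K_2. \tag{15}$$

The proof is in Appendix A. The next two lemmas, proved in Appendix B, limit what an opponent can do and what it can know.

**Lemma 3 (Inference confines the opponent).** *Let $J$ be $\nu$-strongly concave in $y$, and run (5)–(6) for $b$ iterations. Suppose that $\|w^\circ\|\le\varrho$ and*

$$\|\nabla_yJ(\hat z+Ew)-\Gamma(w^\circ-w)\|\le\kappa\quad\text{whenever }\|w\|\le\varrho .$$

*Then, for every sequence $y_1,\dots,y_b$,*

$$\sum_{i=1}^bJ(x_i,y_i)\le\sum_{i=1}^bJ(\hat z+Ew_i)+\frac{\varrho^2}{2\mu}+\frac{b\kappa^2}{\nu}. \tag{16}$$

For EMI, write $e_j\triangleq\hat z_j-z^\star(\theta)$. Matrices without a batch index are evaluated at $(\theta,V(\theta))$. Let $\mathcal F_j$ be generated by $U_0,\dots,U_{j-1}$, Team 2's samples through iteration $n_{j+1}$, and Team 2's random seed.

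**Lemma 4 (Accuracy and leakage).** *Under Assumptions 1–3:*

*(a) $\sup_{j\ge1,\,\theta\in\Theta}n_j\mathbb E_\theta\|e_j\|^2<\infty$.*

*(b) At each regular $\theta$, we have $\tilde\theta_j\to\theta$ in probability and $\sqrt{n_j}\,e_j\Rightarrow\mathcal N(0,DP_0D^\top)$. The variables $n_j\|e_j\|^2$ are uniformly integrable.*

*(c) Let each $Z_j$ be bounded and $\mathcal F_j$-measurable, with $\sup_{j,\theta}n_j\mathbb E_\theta\|Z_j-z^\star\|^2<\infty$. Then*

$$\liminf_{j\to\infty}\ n_j\mathbb E\|Z_j-z^\star\|_{H^-}^2\ge\frac{\mathbb E\operatorname{Tr}(H^-DP_1D^\top)}{1+\varepsilon}. \tag{17}$$

**Theorem 1 (Value of the competition).** *Under Assumptions 1–3 and for every prior density $\pi$, the learning game has value $\bar\gamma/2$, where $\bar\gamma\triangleq\mathbb E\,\gamma(\theta)$. Each team guarantees this value using EMI, with parameters that depend on the tolerance $\alpha$ but not on $\pi$ or $T$.*

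The proof is in Appendix C. The value is the same for weak and strong cross-team subgraphs, and it does not depend on the order of moves. False reports by a rival cannot change it either, since EMI uses only the rival's actual play.

**Corollary 1 (Identically distributed data).** *Suppose that all agents sample a distribution $\theta$ on a finite set, with $\bar\Theta$ in the interior of the probability simplex. Let $J=\mathbb E_\theta Q(z;\xi)$, and let Assumptions 1 and 2 hold. Then the value is the coefficient of $\log T$ in (3), with $R=\operatorname{Cov}_\theta\nabla_zQ(z^\star;\xi)$.*

*Proof.* For one agent, $\mathcal I^{-1}$ is the covariance of the one-sample empirical distribution. Since $J$ is affine in $\theta$ and $D=-H^{-1}\partial_\theta\nabla_zJ$, we get $D\mathcal I^{-1}D^\top=H^{-1}RH^{-1}$. Hence $S\mathcal I^{-1}$ and $H^{-1}R$ have the same nonzero eigenvalues. Now apply (15). ∎

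The next result involves no prior. For a policy of Team 1, let $\mathcal E_T(\theta)$ be the supremum of its expected net loss at $\theta$ over opponents that also know $\theta$.

**Theorem 2 (Fully informed opponents).** *Let Assumptions 1–3 hold, and put $c(\theta)\triangleq\frac12\operatorname{Tr}_+(S\mathcal I_1^{-1})$.*

*(a) For every $\alpha>0$, there is a single policy with $\limsup_T\mathcal E_T(\theta)/\log T\le c(\theta)+\alpha$ for all $\theta\in\Theta$.*

*(b) For every policy and every nonempty open set $O\subset\Theta$,*

$$\liminf_{T\to\infty}\ \sup_{\theta\in O}\ \mathcal E_T(\theta)/\log T\ \ge\ \sup_{\theta\in O}c(\theta).$$

This is also proved in Appendix C. Under drift, the advantage accumulates linearly in time.

**Theorem 3 (Adaptive networks).** *Consider model (10) under Assumption 1, with primitive doubly stochastic combination matrices. Put*

$$v(q)\triangleq\frac{\sqrt q}{2}\left[\frac{\operatorname{Tr}_+(H\Sigma)}{\sqrt{K_1}}-\frac{\operatorname{Tr}_-(H\Sigma)}{\sqrt{K_2}}\right].$$

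*There is a constant $C$ such that, for all sufficiently small $q>0$, ATC-I ensures for Team 1 that*

$$\limsup_{T\to\infty}\ \sup_{\rm opponents}\mathcal L_T/T\le v(q)+Cq^{3/4}.$$

*Its counterpart for Team 2 ensures $\liminf_T\inf_{\rm opponents}\mathcal L_T/T\ge v(q)-Cq^{3/4}$.*

The proof is in Appendix D. When both teams run ATC-I, neither can gain more than $O(q^{3/4})$ per iteration by switching to any other policy, even a centralized one.

## IV. Examples

### A. Choosing the Response Slope

Take scalar strategies, one agent per team, $R=I$, and

$$H=\begin{bmatrix}\nu&1\\1&-\nu\end{bmatrix}.$$

After $n$ samples, the error $e$ of the estimated saddle point has leading covariance $I/((1+\nu^2)n)$. Suppose that an informed opponent selects its best point on the line through the estimate with slope $G$. Maximizing the quadratic form along the line shows that it gains

$$\frac1{2n}\cdot\frac{1+G^2}{\nu-2G-\nu G^2}$$

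on average, provided the denominator is positive.

Playing the estimated equilibrium corresponds to $G=0$, and best-responding corresponds to $G=-1/\nu$. Both lose $1/(2n\nu)$. Lemma 1 gives $G=\nu-\sqrt{1+\nu^2}$, which loses $1/(2n\sqrt{1+\nu^2})$. The two natural rules are thus worse by the condition number $\|H\|/\nu$, which can be arbitrarily large.

### B. Cross-Team Links Can Reverse the Winner

Consider the risk and samples in (10) with a static $\theta$ and $K_1=K_2=K$. Let the prior be smooth and compactly supported, with finite Fisher information. With links in both directions, Theorem 1 gives the value $\operatorname{Tr}(H\Sigma)/(2K)$.

Now remove all cross-team links, and let a team play its block of its sample mean. Given $\theta$, its error is centered and independent of the opponent's play, so the cross term in $J$ has mean zero. The van Trees inequality [22] shows that the opponent cannot asymptotically improve on its own sample mean. The value is therefore

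$$\big[\operatorname{Tr}(H_{xx}\Sigma_{xx})+\operatorname{Tr}(H_{yy}\Sigma_{yy})\big]/(2K).$$

For $H=\begin{bmatrix}1&1\\1&-1\end{bmatrix}$ and $\Sigma=\begin{bmatrix}2&-1\\-1&1\end{bmatrix}$, the value is $1/(2K)$ without links and $-1/(2K)$ with them. The first pair of links changes the winner, and further links leave the value unchanged.

## V. Conclusion

When both networks are free to choose how they learn, their competition is governed by the disclosure game (13). Each team can secure its value by masking its estimate and responding to its rival with the slope of Lemma 1.

The results concern zero-sum games with a known parametric model, and the drift result also uses the quadratic Gaussian structure of (10). One-way observation, general drift covariances, and the effect of topology on lower-order terms are not settled here.

## Appendix A: Proofs of Lemmas 1 and 2

### A. Proof of Lemma 1

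The matrix $H$ is positive definite on the $x$-space and negative definite on the $y$-space. Hence $W=\Sigma^{1/2}H\Sigma^{1/2}$ has $M_1$ positive and $M_2$ negative eigenvalues. Split it into positive and negative parts, $W=W_+-W_-$, and set $H^\pm=\Sigma^{-1/2}W_\pm\Sigma^{-1/2}$.

The form $H$ is negative definite on the $M_2$-dimensional space $\Sigma^{1/2}\operatorname{range}(W_-)$. This space meets the $x$-space only at zero, so it is the range of $E=\operatorname{col}\{G,I\}$ for a unique $G$. This gives (7) and $H^++H^-\succ0$. Continuity holds because $W$ is never singular.

For a unit vector $w$ and $a=\|Gw\|$, we have $0>w^\top E^\top HEw\ge\nu a^2-2La-L$. Hence $a\le3L/\nu$. Finally,

$$\Gamma+\Gamma^\top=-H_{yy}+G^\top H_{xx}G-E^\top HE\succeq\nu I,$$

so $\|\Gamma^{-1}\|\le2/\nu$. ∎

### B. Proof of Lemma 2

*Best replies.* Fix $\Lambda_1\succ0$. Inversion reverses the semidefinite order. Thus, as $\Lambda_2$ ranges over $[0,\mathcal I_2]$, the matrix $P=(\Lambda_1+\Lambda_2)^{-1}$ ranges over $[P_1,P_0]$, where $P_0=\Lambda_1^{-1}$ and $P_1=(\Lambda_1+\mathcal I_2)^{-1}$.

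Write $P=P_1+\Delta^{1/2}X\Delta^{1/2}$, with $\Delta=P_0-P_1$ and $X\in[0,I]$. Let $\Pi_\pm$ be the projectors onto the positive and negative eigenspaces of $\Delta^{1/2}S\Delta^{1/2}$. Then

$$\max_P\operatorname{Tr}(SP)=\operatorname{Tr}(SP_1)+\operatorname{Tr}_+(S\Delta),$$

with equality exactly for $X\in[\Pi_+,I-\Pi_-]$. Substituting $\Lambda_1=(\mathcal I_1^{-1}+V)^{-1}$ proves (14).

Both changes of variable map matrix intervals onto matrix intervals. The set of best replies $\Lambda_2$ is therefore an interval, and in particular convex. The same argument applies to the minimizer.

*Exchanging the order.* Let $\gamma^-\le\gamma$ denote the sup–inf in (13). Fixing one strategy shows that $\gamma<\infty$ and $\gamma^->-\infty$.

Take $a\in(0,\frac12)$ and $\beta>0$ with $\beta I\prec a\mathcal I_t$ for both $t$. Consider the payoff $\operatorname{Tr}(S(\beta I+\Lambda_1+\Lambda_2)^{-1})$ on the sets $\Lambda_t\in[0,(1-a)\mathcal I_t]$. It is continuous and has convex best-reply sets. Kakutani's theorem gives a saddle point $(\Lambda_1^\star,\Lambda_2^\star)$, with some value $g_a$.

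Put $\Lambda_1=\beta I+\Lambda_1^\star$, which is feasible in (13), and write $P_s=(\Lambda_1+s\mathcal I_2)^{-1}$. Then $\operatorname{Tr}(SP')\le g_a$ for all $P'\in[P_{1-a},P_0]$. For any $P\in[P_1,P_0]$, operator convexity of the inverse gives

$$P_{1-a}\preceq(1-2a)P_1+2aP_{1/2}\preceq(1-2a)P+2aP_{1/2}\preceq P_0.$$

Since $P_{1/2}\preceq2\mathcal I_2^{-1}$, it follows that

$$(1-2a)\gamma\le g_a+4a\|S\|\operatorname{Tr}\mathcal I_2^{-1}.$$

Symmetrically, $(1-2a)\gamma^-\ge g_a-4a\|S\|\operatorname{Tr}\mathcal I_1^{-1}$. Subtracting and letting $a\to0$ gives $\gamma=\gamma^-$.

*Continuity.* By (14), $\gamma$ is an infimum of continuous functions of $\theta$. Exchanging the teams shows that $-\gamma$ is one too. Hence $\gamma$ is continuous.

*Closed form.* After a congruence, we may assume $\mathcal I=I$. Write $S=S_+-S_-$, and let $\Pi$ project onto the range of $S_+$. Choose $\Lambda_1=(K_1-a)\Pi+a(I-\Pi)$ for small $a>0$. Every $P\in[P_1,P_0]$ satisfies

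$$\operatorname{Tr}(SP)\le\operatorname{Tr}(S_+P_0)-\operatorname{Tr}(S_-P_1)=\frac{\operatorname{Tr}S_+}{K_1-a}-\frac{\operatorname{Tr}S_-}{K_2+a}.$$

Letting $a\to0$ gives one inequality in (15). Exchanging the teams gives the other. ∎

## Appendix B: Proofs of Lemmas 3 and 4

### A. Proof of Lemma 3

Put $g_i=\Gamma^\top r_i$, with $g_i=0$ for $i\le0$. The played point is $\hat z+Ew_i+\operatorname{col}\{0,r_i\}$. Strong concavity and the inequality $\kappa\|r_i\|\le\kappa^2/\nu+\nu\|r_i\|^2/4$ give

$$J(x_i,y_i)\le J(\hat z+Ew_i)+\langle w^\circ-w_i,g_i\rangle+\frac{\kappa^2}{\nu}-\frac\nu4\|r_i\|^2. \tag{18}$$

Use (6) to define $w_i$ up to $i=b+\tau+1$. Since projection is nonexpansive,

$$\|w_{i+\tau+1}-w^\circ\|^2\le\|w_{i+\tau}-w^\circ\|^2-2\mu\langle w^\circ-w_{i+\tau},g_i\rangle+\mu^2\|g_i\|^2.$$

Summing yields

$$\sum_i\langle w^\circ-w_{i+\tau},g_i\rangle\le\frac{\varrho^2}{2\mu}+\frac\mu2\sum_i\|g_i\|^2.$$

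Also, $\|w_{i+\tau}-w_i\|\le\mu\sum_{l=i-\tau}^{i-1}\|g_l\|$, so

$$\sum_i\langle w_{i+\tau}-w_i,g_i\rangle\le\mu\tau\sum_i\|g_i\|^2. \tag{19}$$

The choice of $\mu$ gives $\mu(\tau+\frac12)\|g_i\|^2\le\frac\nu4\|r_i\|^2$. Summing (18) now proves (16). ∎

### B. Proof of Lemma 4

Put $X_l=\sqrt{m_l}(\hat\theta_l-\theta)$ and $Y_l=X_l+V_l^{1/2}\zeta_l$. Let $s_l$ be the normalized score of the samples used for $\hat\theta_l$. The triple $(X_l,s_l,\zeta_l)$ is independent of $U_0,\dots,U_{l-1}$, and hence of $V_l$.

Write $N_j=\sum_{l<j}m_l=n_j-j\tau$. Since $n_{l+1}\ge(1+\varepsilon)n_l$, we have $N_j/n_j\to1$ and $\sum_{l<j}\sqrt{m_l}\le C\sqrt{n_j}$. Before projection, the error of $\tilde\theta_j$ is

$$N_j^{-1}\sum_{l<j}\sqrt{m_l}\,Y_l. \tag{20}$$

**(a)** The $Y_l$ are bounded in mean square, uniformly in $l$ and $\theta$. Minkowski's inequality bounds the mean square of (20) by $C/n_j$. Projection does not increase the error, and $z^\star$ is Lipschitz. This proves (a) and shows that $\tilde\theta_j\to\theta$ in probability.

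**(b)** At a regular $\theta$, we have $V_l=V(\theta)$ with probability tending to one. By (12),

$$Y_l-\big(\mathcal I_1^{-1}s_l+V^{1/2}\zeta_l\big)\to0$$

in mean square. Apply Minkowski's inequality to these remainders. Up to a term that vanishes in mean square, $\sqrt{N_j}$ times (20) equals $\mathcal I_1^{-1}s^{(N_j)}+V^{1/2}\zeta$, where $\zeta$ is an independent standard normal vector.

By the central limit theorem, this converges in law to $\mathcal N(0,P_0)$. Its second moments also converge, so its squared norm is uniformly integrable. The projection is inactive with probability tending to one. The delta method and the Lipschitz property of $z^\star$ complete (b).

**(c)** *Step 1: The opponent's Fisher information.* Consider the samples used in $U_0,\dots,U_{j-1}$, together with Team 2's samples through $n_{j+1}$. Let $\sigma_j$ be the conditional expectation, under $\theta$ and given $\mathcal F_j$, of their total score.

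Later $U$'s depend on batch $l$ only through $U_l$. Therefore

$$\sigma_j=\sum_{l<j}\sqrt{m_l}\,\mathbb E_\theta[s_l\mid U_l,V_l]+\text{(score of Team 2's samples)}.$$

The terms of the sum are martingale differences, and the last term is independent of them. Covariances therefore add. Conditioning reduces covariance, so $\operatorname{Cov}_\theta(\sigma_j)/n_j$ is bounded uniformly in $j\ge1$ and $\theta$.

Fix a regular $\theta$ and condition on $V_l=V$. By (12), $(s_l,X_l)\Rightarrow(s,\mathcal I_1^{-1}s)$ with $s\sim\mathcal N(0,\mathcal I_1)$. The variables $\|s_l\|^2$ are uniformly integrable. Let $\varphi$ be the $\mathcal N(0,V)$ density. The density of $Y_l$ and the regression of $s_l$ on $Y_l$ are

$$p_l(y)=\mathbb E_\theta\varphi(y-X_l),\qquad h_l(y)=\mathbb E_\theta[s_l\varphi(y-X_l)]/p_l(y).$$

They converge pointwise to their counterparts $p,h$ for $Y=\mathcal I_1^{-1}s+V^{1/2}\zeta$. Scheffé's lemma gives $h_l(Y_l)\Rightarrow h(Y)$. Conditional Jensen's inequality makes $\|h_l(Y_l)\|^2$ uniformly integrable. Hence

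$$\operatorname{Cov}h_l(Y_l)\to\operatorname{Cov}h(Y)=(\mathcal I_1^{-1}+V)^{-1}=P_0^{-1}.$$

The event $V_l\ne V$ has vanishing probability, and on it the conditional covariance is at most $\mathcal I_1$. Since $n_{j+1}/n_j\to1+\varepsilon$, we conclude that

$$\operatorname{Cov}_\theta(\sigma_j)/n_j\to\mathcal K\triangleq P_0^{-1}+(1+\varepsilon)\mathcal I_2. \tag{21}$$

*Step 2: The van Trees argument.* Put $u_j=Z_j-z^\star(\theta)$ and $B_j(\theta)=\mathbb E_\theta[u_j\sigma_j^\top]$. By Cauchy–Schwarz, $B_j$ is bounded uniformly in $j$ and $\theta$.

Let $f$ be the joint density of the samples in Step 1. Let $\Phi:\Theta\to\mathbb R^{M\times d}$ be smooth and compactly supported. For fixed samples, masking noises, and seed,

$$\int_\Theta\operatorname{div}_\theta\big(f\,\Phi^\top u_j\big)\,d\theta=0.$$

Integrate this identity over those variables. Fubini's theorem applies because $Z_j$ is bounded and the score has bounded second moment. Since $Z_j$ is $\mathcal F_j$-measurable, the score can be replaced by $\sigma_j$. With the divergence of $\Phi$ taken row by row, we obtain

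$$\int\operatorname{Tr}\big(\Phi^\top(B_j-D)\big)\,d\theta=-\int\mathbb E_\theta\langle u_j,\operatorname{div}\Phi\rangle\,d\theta\to0.$$

Because $B_j-D$ is uniformly bounded, the left side tends to zero for every integrable $\Phi$, by density. Take $\Phi=\pi H^-D\mathcal K^{-1}$.

Expanding $\|n_ju_j-D\mathcal K^{-1}\sigma_j\|_{H^-}^2\ge0$ gives

$$n_j\mathbb E\|u_j\|_{H^-}^2\ge2\,\mathbb E\langle u_j,H^-D\mathcal K^{-1}\sigma_j\rangle-\frac1{n_j}\mathbb E\|D\mathcal K^{-1}\sigma_j\|_{H^-}^2 .$$

The first term on the right tends to $2\,\mathbb E\operatorname{Tr}(H^-D\mathcal K^{-1}D^\top)$. By (21) and dominated convergence, the subtracted term tends to half of that. Finally, $\mathcal K^{-1}\succeq P_1/(1+\varepsilon)$, which proves (17). ∎

## Appendix C: Proofs of Theorems 1 and 2

### A. Key Lemma

For $i$ in batch $j$, put $u_i\triangleq\hat z_j+E_jw_i-z^\star(\theta)$.

**Lemma 5 (Loss in one batch).** *For $j\ge1$, there are random variables $\chi_j\ge0$ that do not depend on the opponent and satisfy*

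$$\frac{n_j}{b_j}\sum_{i\in\text{batch }j}\Big[J(x_i,y_i;\theta)-J^\star+\tfrac12\|u_i\|_{H^-}^2\Big]\le\frac{n_j}2\|e_j\|_{H^+}^2+\chi_j. \tag{22}$$

*Moreover, $\chi_j\le C(\rho^2+n_j\|e_j\|^2)$, and $\limsup_j\mathbb E_\theta\chi_j\le C/\rho^2$ at every regular $\theta$. Here $C$ is independent of $\theta$, $\rho$, and $\varepsilon$.*

*Proof.* Let $\chi_j$ be the least nonnegative number for which (22) holds for all sequences of opposing moves. It is measurable because the left side is continuous in those moves.

Strong concavity and smoothness give, for all $x,y$,

$$J(x,y)-J^\star\le J(x,y^\star)-J^\star+\frac{\|\nabla_yJ(x,y^\star)\|^2}{2\nu}\le\frac{L^2}{\nu}\|x-x^\star\|^2. \tag{23}$$

Since $\|x_i-x^\star\|\le\|u_i\|\le\|e_j\|+C\varrho_j$, the first bound on $\chi_j$ follows.

Fix a regular $\theta$. By Lemmas 1 and 4(b), $(E_j,\Gamma_j)\to(E,\Gamma)$ in probability. Consider the event

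$$\mathcal A_j=\{\|e_j\|\le\nu\varrho_j/(2L)\}.$$

On this event, $w^\circ=\Gamma^{-1}[He_j]_y$ has norm at most $\varrho_j$. Taylor expansion at $z^\star$, together with $[HEw]_y=-\Gamma w$, gives

$$\nabla_yJ(\hat z_j+E_jw)=\Gamma_j(w^\circ-w)+o_P(\varrho_j)$$

on $\mathcal A_j$, uniformly over $\|w\|\le\varrho_j$. Likewise, $H^+E=0$ gives

$$J(\hat z_j+E_jw)-J^\star=\tfrac12\|e_j\|_{H^+}^2-\tfrac12\|e_j+E_jw\|_{H^-}^2+o_P(\varrho_j^2).$$

Apply Lemma 3 with $\kappa=o_P(\varrho_j)$. We have $n_j\varrho_j^2=\rho^2$ and $b_j\to\infty$, and the step sizes are bounded away from zero. Hence $\chi_j\mathbf 1_{\mathcal A_j}\to0$ in probability. These variables are bounded, so they also tend to zero in mean.

Outside $\mathcal A_j$, we have $\chi_j\le Cn_j\|e_j\|^2$. Let $W\sim\mathcal N(0,DP_0D^\top)$. By Lemma 4(b),

$$\limsup_j\mathbb E_\theta\chi_j\le C\,\mathbb E_\theta\big[\|W\|^2\mathbf 1\{\|W\|\ge\nu\rho/(2L)\}\big]\le C\,\mathbb E_\theta\|W\|^4/\rho^2.$$

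The fourth moment is bounded uniformly in $\theta$. ∎

### B. Main Proof of Theorem 1

*Choice of mask.* Fix $\alpha>0$. By Lemma 2 and compactness, finitely many open balls cover $\bar\Theta$ such that, on each, a single $V\succ0$ satisfies $g(\theta,V)\le\gamma(\theta)+\alpha/2$. Assign to $\theta$ the matrix of the first ball containing it. This map is locally constant outside finitely many spheres, so it is a mask.

By (7) and (8),

$$\begin{aligned}\operatorname{Tr}(H^+DP_0D^\top)-\operatorname{Tr}(H^-DP_1D^\top)&=\operatorname{Tr}(SP_1)+\operatorname{Tr}\big(H^+D(P_0-P_1)D^\top\big)\\&\le\operatorname{Tr}(SP_1)+\operatorname{Tr}_+(H\Sigma).\end{aligned} \tag{24}$$

As $\delta\to0$, the last expression tends to $g(\theta,V(\theta))$ uniformly in $\theta$. Fix $\delta$ so that it is at most $\gamma(\theta)+\alpha$.

*The opponent's error.* Under EMI, Team 1's samples affect play only through the $U_l$. By induction on $i$, the point $\hat z_j+E_jw_i$ is $\mathcal F_j$-measurable for every $i$ in batch $j$ and every opponent. It is bounded, and Lemma 4(a) gives the moment condition in Lemma 4(c).

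For each $j$, choose an opponent and an iteration in the batch that minimize $n_j\mathbb E\|u_i\|_{H^-}^2$ to within $1/j$. Applying Lemma 4(c) to this sequence shows that (17) holds uniformly over opponents and iterations.

Now take expectations in (22). Lemmas 4(a), 4(b), and 5, with the reverse Fatou lemma over $\theta$, give

$$\limsup_j\ \sup_{\rm opponents}\ \frac{n_j}{b_j}\,\mathbb E\sum_{i\in\text{batch }j}\big[J(x_i,y_i;\theta)-J^\star\big]\le c_{\varepsilon,\rho},$$

where

$$c_{\varepsilon,\rho}\triangleq\frac12\mathbb E\left[\operatorname{Tr}(H^+DP_0D^\top)-\frac{\operatorname{Tr}(H^-DP_1D^\top)}{1+\varepsilon}\right]+\frac C{\rho^2}.$$

*Summing the batches.* We have $b_j/n_j\to\varepsilon$, and $(1+o(1))\log T/\log(1+\varepsilon)$ batches are complete by time $T$. By (23) and Lemma 4(a), batch 0 and the last incomplete batch contribute at most a constant. Thus

$$\limsup_T\ \sup_{\rm opponents}\ \frac{\mathcal L_T}{\log T}\le\frac{\varepsilon}{\log(1+\varepsilon)}\,c_{\varepsilon,\rho}.$$

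By (24), the right side is at most $\bar\gamma/2+\alpha$ when $\varepsilon$ is small and $\rho$ is large. All the traces are bounded uniformly in $\theta$, so these choices do not depend on $\pi$. Hence Team 1 guarantees $\bar\gamma/2$.

Apply the same argument to Team 2 with risk $-J$. The constant (13) for that problem is $-\gamma^-$, which equals $-\gamma$ by Lemma 2. Hence Team 2 also guarantees $\bar\gamma/2$. ∎

### C. Proof of Theorem 2

**(a)** Run EMI with $V\equiv0$ and with $P_1$ replaced by zero in (8). Every $\theta\in\Theta$ is then regular. The proofs of Lemmas 4(a), 4(b), and 5 use neither $V\succ0$ nor any restriction on the opponent's knowledge.

Drop the nonnegative $H^-$ term from (22) and sum over batches at fixed $\theta$. This gives

$$\limsup_T\frac{\mathcal E_T(\theta)}{\log T}\le\frac{\varepsilon}{\log(1+\varepsilon)}\left[\frac12\operatorname{Tr}_+\big(H(D\mathcal I_1^{-1}D^\top+\delta I)\big)+\frac C{\rho^2}\right].$$

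Choose $\delta$ small, and then $\rho$ large and $\varepsilon$ small. These choices can be made uniformly in $\theta$.

**(b)** An opponent that knows $\theta$ can simulate $m$ independent rounds from Team 1's sampling distribution at every iteration. These data satisfy Assumption 3 with $\mathcal I_2=m\mathcal I_1$. For any prior density supported in $O$, Team 2's guarantee in Theorem 1 and (15) yield

$$\liminf_T\ \sup_{\theta\in O}\frac{\mathcal E_T(\theta)}{\log T}\ge\mathbb E\,c(\theta)-\frac1{2m}\mathbb E\operatorname{Tr}_-(S\mathcal I_1^{-1}).$$

Let $m\to\infty$ and concentrate the prior near any point of $O$. Continuity of $c$ completes the proof. ∎

## Appendix D: Proof of Theorem 3

It suffices to treat Team 1. Constants below do not depend on $q$, $i$, or $T$. Noise variables with nonpositive time index are set to zero.

*Step 1: Tracking error.* Let $e_i=\hat z_{1,i-1}-\theta_i$, with $e_0=0$. Let $c_m$ be $\eta(1-\eta)^m$ times the first column of $(A^{(1)})^{m+1}$, with $c_{-1}=0$. Unrolling the diffusion recursion gives

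$$e_i=\sum_{m\ge0}\sum_\ell c_{m,\ell}\,v_{\ell,i-1-m}-\sqrt q\sum_{m\ge0}(1-\eta)^m\omega_{i-m}.$$

The columns of $(A^{(1)})^m$ converge geometrically to $\mathbf 1/K_1$. Therefore

$$\sum_m\|c_m\|^2=\frac{\eta}{2K_1}+O(\eta^2),\qquad\sum_m\|c_m-c_{m-1}\|^2=O(\eta^2).$$

The drift term has covariance at most $q\Sigma/(\eta(2-\eta))$, and its increments have mean square $O(q)$. With $\eta=\sqrt{qK_1}$, we obtain

$$\mathbb E\|e_i\|_{H^+}^2\le\sqrt{q/K_1}\,\operatorname{Tr}_+(H\Sigma)+Cq,\qquad\mathbb E\|e_i-e_{i-1}\|^2\le Cq. \tag{25}$$

*Step 2: A pathwise bound.* Put $r_i=y_i-w_i$ and $g_i=\Gamma^\top r_i$, with $g_i=0$ for $i\le0$. Define

$$u_i=\operatorname{col}\{x_i,w_i\}-\theta_i=e_i+E(w_i-\hat y_i),\qquad w_i^\circ=\hat y_i+\Gamma^{-1}[He_i]_y.$$

Then $[Hu_i]_y=\Gamma(w_i^\circ-w_i)$ and $H^+u_i=H^+e_i$. Expanding the quadratic risk gives

$$J(x_i,y_i;\theta_i)-J^\star(\theta_i)\le\tfrac12\|e_i\|_{H^+}^2-\tfrac12\|u_i\|_{H^-}^2+\langle w_i^\circ-w_i,g_i\rangle-\tfrac\nu2\|r_i\|^2. \tag{26}$$

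Set $w_0^\circ=0$, $\Delta_i=w_i^\circ-w_{i-1}^\circ$, and $d_i=w_i^\circ-w_{i+\tau+1}$. Since $\hat y_i=[\theta_i+e_i]_y$, (25) gives $\mathbb E\|\Delta_i\|^2\le Cq$.

We have $d_0=0$ and $d_i=d_{i-1}+\Delta_i-\mu g_i$, where $d_{i-1}+\Delta_i=w_i^\circ-w_{i+\tau}$. Square this recursion, sum over $1\le i\le T$, and use (19) and Young's inequality:

$$\sum_i\langle w_i^\circ-w_i,g_i\rangle\le\frac\nu4\sum_i\|r_i\|^2+\frac1{2\mu}\sum_i\Big[q^{1/4}\|d_{i-1}\|^2+(1+q^{-1/4})\|\Delta_i\|^2\Big].$$

Next, $d_i=\Gamma^{-1}[Hu_i]_y-\mu\sum_{l=i-\tau}^ig_l$. Since $H^++H^-\succ0$,

$$\sum_i\|d_i\|^2\le C\sum_i\big[\|e_i\|_{H^+}^2+\|u_i\|_{H^-}^2+\|r_i\|^2\big].$$

Insert these bounds into the sum of (26). For small $q$, the total coefficient of $\sum_i\|r_i\|^2$ is negative, so that term can be dropped. Taking expectations gives

$$\mathcal L_T\le\sum_{i=1}^T\Big[(\tfrac12+Cq^{1/4})\,\mathbb E\|e_i\|_{H^+}^2-(\tfrac12-Cq^{1/4})\,\mathbb E\|u_i\|_{H^-}^2+Cq^{3/4}\Big]. \tag{27}$$

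*Step 3: The opponent's information.* Choose coordinates in which $\Sigma=I$ and $H$ is diagonal. Call a coordinate positive or negative according to the sign of its diagonal entry. By the construction in Lemma 1, the negative coordinates span the range of $E$, which is the kernel of $[I,-G]$.

Diffusion acts separately on each coordinate. Hence $\hat x_i-G\hat y_i$ depends only on the positive coordinates of Team 1's samples. By (11) and induction, $\operatorname{col}\{x_i,w_i\}$ is a function of those coordinates, Team 2's samples through time $i$, and Team 2's seed.

Different coordinates of the processes in (10) are independent. Each negative coordinate of $u_i$ therefore has mean square at least $p_i$, the Kalman filtering variance of a scalar random walk observed with noise variance $1/K_2$:

$$p_i=\big((p_{i-1}+q)^{-1}+K_2\big)^{-1},\qquad p_0=0.$$

This sequence increases to $\frac12\big(\sqrt{q^2+4q/K_2}-q\big)\ge\sqrt{q/K_2}-q/2$. For every opponent, we thus have

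$$\mathbb E\|u_i\|_{H^-}^2\ge p_i\operatorname{Tr}_-(H\Sigma). \tag{28}$$

Substitute (25) and (28) into (27), divide by $T$, and let $T\to\infty$. The result is the bound $v(q)+Cq^{3/4}$. ∎

## References

[1] A. H. Sayed, "Adaptation, learning, and optimization over networks," *Found. Trends Mach. Learn.*, 2014.

[2] Z. J. Towfic, J. Chen, and A. H. Sayed, "Excess-risk of distributed stochastic learners," *IEEE Trans. Inf. Theory*, 2016.

[3] S. Vlaski and A. H. Sayed, "Competing adaptive networks," *Proc. IEEE SSP*, 2021.

[4] Y. Zhao, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over adaptive competing networks," *IEEE Trans. Signal Process.*, 2026; arXiv:2504.19635.

[5] V. Shashkov, F. R. M. Pavan, H. Cai, and A. H. Sayed, "Stability and performance analysis of diffusion learning for two-network competing problems," *Proc. IEEE MLSP*, 2025.

[6] W. Perng, V. Shashkov, H. Cai, and A. H. Sayed, "Diffusion stochastic learning over multi-team network games," *Proc. IEEE ICASSP*, 2026.

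[7] Y. Wei and C. Wang, "When does opponent inference hurt? Topology-dependent centroid bias in competing diffusion networks," arXiv:2612.33366.

[8] M. Meng and X. Li, "On the linear convergence of distributed Nash equilibrium seeking for multi-cluster games under partial-decision information," *Automatica*, 2023.

[9] A. Maiti, K. Jamieson, and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

[10] S. Ito, H. Luo, A. Maiti, T. Tsuchiya, and Y. Wu, "Adversarial learning in games with bandit feedback: Logarithmic pure-strategy maximin regret," arXiv:2602.06348.

[11] Y. Zhang, "Polylogarithmic Nash regret in matrix games with bandit feedback," arXiv:2609.34812.

[12] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*, MIT Press, 1995.

[13] J.-F. Mertens and S. Zamir, "The value of two-person zero-sum repeated games with lack of information on both sides," *Int. J. Game Theory*, 1971.

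[14] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[15] F. Sandomirskiy, "On repeated zero-sum games with incomplete information and asymptotically bounded values," arXiv:1509.01727.

[16] F. Gensbittel, "Continuous-time limit of dynamic games with incomplete information and a more informed player," *Int. J. Game Theory*, 2016.

[17] W. Tamura, "Bayesian persuasion with quadratic preferences," working paper, 2018.

[18] R. K. Velicheti, M. Bastopcu, and T. Başar, "Strategic information design in quadratic multidimensional persuasion games with two senders," *Proc. American Control Conf.*, 2023.

[19] F. Koessler, M. Laclau, J. Renault, and T. Tomala, "Long information design," *Theoretical Economics*, 2022.

[20] S. Huddart, J. S. Hughes, and C. B. Levine, "Public disclosure and dissimulation of insider trades," *Econometrica*, 2001.

[21] J. Langford, A. J. Smola, and M. Zinkevich, "Slow learners are fast," *Proc. NIPS*, 2009.

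[22] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, 1995.

[23] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, 2012.
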